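\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp asymptotics of the minimal time\\ for boundary null control of Fisher's equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\hrule
\begin{abstract}
We determine how long it takes to bring a positive solution of Fisher's equation $u_t=u_{xx}+\alpha u-\beta u^2$ on $(0,1)$ to zero when the level of instability $\alpha$ is large. One end carries a homogeneous Dirichlet condition and the other a Dirichlet control of unrestricted sign and size. For fixed $\beta>0$ and every fixed bounded initial datum that is continuous and positive in $(0,1)$, the minimal time is asymptotic to
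\[
\frac{\pi\sqrt{2+\sqrt3}}{120}\,\frac{e^{\sqrt\alpha/2}}{\alpha}\qquad\text{as }\alpha\to\infty .
\]
The upper bound is uniform over all bounded nonnegative data and is obtained with an open-loop control. The lower bound holds for every control that avoids blow-up, and therefore limits every stabilizing feedback. Both bounds come from exact solutions in which a single pulse crosses the interval at an exponentially small speed.
\end{abstract}

\section{Introduction}

This paper concerns Fisher's equation with an actuator at one end,
\begin{equation}\label{fisher}
\left\{\begin{array}{ll}
u_t-u_{xx}-\alpha u+\beta u^2=0, & (x,t)\in(0,1)\times(0,T),\\
u(0,t)=0,\quad u(1,t)=U(t), & t\in(0,T),\\
u(x,0)=u_0(x), & x\in(0,1).
\end{array}\right.
\end{equation}
Here $\alpha,\beta>0$ and $U$ is the control. The zero equilibrium has about $\sqrt\alpha/\pi$ unstable modes, and $\alpha/\beta$ is the carrying capacity. A \emph{trajectory} on $[0,T]$ is a bounded weak solution with $U\in L^\infty(0,T)$. It is smooth for $0\le x<1$, $t>0$. No sign and no particular bound is prescribed for $U$ or $u$. The quantity to be studied is
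\[
T_{\min}(u_0)=\inf\{T>0:\ \text{some trajectory issued from $u_0$ has }u(\cdot,T)=0\}.
\]

Near an equilibrium, boundary stabilization of parabolic equations is well understood. The spectral method goes back to R.~Triggiani \cite{Tr}, V.~Barbu gave an explicit feedback in \cite{Ba}, and a recent quantitative treatment is \cite{XXZ}. H.~Liu, P.~Hu and I.~Munteanu \cite{LHM} proved that an explicit finite dimensional feedback stabilizes \eqref{fisher} locally for every $\alpha$. Their theorem needs data that are small in terms of $\alpha$, while their simulation starts from the profile $5xe^x$. This raises the question of what any controller can achieve for a given positive datum as the instability grows.

Much less is known away from equilibrium. J.-M.~Coron and E.~Tr\'elat \cite{CT} showed that, in large time, a one-dimensional semilinear heat equation can be steered between any two steady states joined by a path of steady states. Together with local controllability and the convergence of nonnegative solutions under a constant control, this already implies $T_{\min}(u_0)<\infty$ for $u_0\ge0$. It does not determine the time. Positive minimal times under constraints on the controls were established in \cite{PZ,PTZ}. For Fisher's equation with $\alpha>\pi^2$, nonnegative controls cannot lead to extinction even asymptotically \cite{PTZ}, so one has to allow changes of sign, as in \cite{LHM}. Without constraints there may be no waiting time at all: L\"u and Wang \cite{LW} recently proved small-time global controllability to trajectories for a cubic source term. We know of no earlier sharp asymptotics for the minimal time of a semilinear heat equation with unconstrained boundary control.

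We show that for \eqref{fisher} the answer is
\begin{equation}\label{Ta}
T_\alpha=c_*\,\frac{e^{\sqrt\alpha/2}}{\alpha},\qquad c_*=\frac{\pi\sqrt{2+\sqrt3}}{120}\approx0.0506 .
\end{equation}
As $\alpha\to\infty$, every bounded nonnegative datum can be steered to zero in time $(1+o(1))T_\alpha$ (Theorem \ref{upper}). Conversely, suppose that $0\le u_0\le\alpha/\beta$ and that $u_0$ is not exponentially small in $\sqrt\alpha$ away from the endpoints. Then every trajectory remains of size at least $\alpha/(4\beta)$ from time $1$ until time $(1-o(1))T_\alpha$ (Theorem \ref{lower}).

The mechanism is the following. The solution first rises to the carrying capacity. To leave this state, the control has to create a pulse of negative values and send it across the interval. The pulse is attracted by the fixed end and can be pushed from the controlled end. The push, however, cannot exceed that of a steady state with infinite boundary value. Both forces decay exponentially with distance, so the midpoint is a bottleneck, and $T_\alpha$ is the time needed to pass it.

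Several ingredients are classical. Exponentially slow motion of layers and pulses is known from \cite{CP,FH,Ei}. The Cauchy problem in the space variable was used for semilinear control problems with small data in \cite{GL,LR}. The last stage of our control is a quantitative form of the quasi-static deformation of \cite{CT}. The lower bound uses Sturm's theorem on sign changes \cite{Ma,An}; nodal arguments also appear in \cite{LW}. The main new step is the construction of exact large solutions whose pulse follows a prescribed law of motion. A law slightly slower than the critical one gives the control. A slightly faster law gives a comparison solution that no trajectory can overtake.

These solutions are constructed in Section 2, and the two bounds are proved in Section 3. Section 4 gives consequences for fixed data and for feedback laws. Two auxiliary lemmas are proved in the Appendix.

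\section{Construction of slowly varying solutions}

Put $L=\sqrt\alpha$ and $w(x,t)=1-\frac\beta\alpha u(x/L,t/L^2)$. Then
\begin{equation}\label{pde}
w_t=w_{xx}-w+w^2,\qquad 0<x<L,
\end{equation}
and trajectories satisfy $w(0,t)=1$. The target is $w\equiv1$, the carrying capacity is $w\equiv0$, and $u\ge0$ means $w\le1$. The time $T_\alpha$ becomes $\Theta=c_*e^{L/2}$.

Throughout, $L$ is large. The positive constants $C,c$ and those in $O(\cdot)$ are independent of $L$, but may depend on parameters declared fixed. We write $\|\cdot\|$ for the norm of $L^2(0,1)$, and
\[
[f]=|f|+|f_x|\quad\text{(pointwise)}.
\]

Let $q(z)=6z/(1+z)^2$. This function is increasing on $(-1,1)$ and satisfies $q(1/z)=q(z)$ and $(z\partial_z)^2q=q-q^2$. Hence $q(Ae^{\pm x})$ is a steady state of \eqref{pde}, away from its poles, for every $A\in\mathbb C$. We need the pulse and the boundary layer
\[
Q(x)=q(e^x)=\tfrac32\operatorname{sech}^2\tfrac x2,\qquad W(x)=q(b_*e^{-x}),\quad b_*=2-\sqrt3 .
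\]
They satisfy $\int_{\mathbb R}Q'^2=6/5$, $W(0)=1$ and $W'(0)=-1/\sqrt3$. The critical speed of a pulse located at $\xi$ will be
\begin{equation}\label{speed}
v(\xi)=60\,(b_*e^{-\xi}+e^{\xi-L}),\qquad\text{and}\qquad\int_{\mathbb R}\frac{d\xi}{v(\xi)}=\frac{\pi e^{L/2}}{120\sqrt{b_*}}=\Theta .
\end{equation}

We shall solve \eqref{pde} as an evolution in $x$, among functions holomorphic in $t$. For data that vary slowly, the first lemma reduces this to the ordinary differential equation
\begin{equation}\label{ode}
w''=w-w^2+h
\end{equation}
with a small complex forcing $h$. If $D\subset\mathbb C$ is an open disc or a horizontal strip, symmetric about the real axis, $D^r$ denotes the set of its points at distance more than $r$ from $\partial D$.

\begin{lemma}\label{side}
For every $K\ge1$ there is $C_K$ with the following properties. Let $I=[s_0,s_1]\subset[0,L]$, let $w^0$ be a steady state on $I$ with $|w^0|\le K$, and let $f,g$ be holomorphic in $D$. Consider \eqref{pde} with the Cauchy data $(w,w_x)(s_0,t)=(f(t),g(t))$.

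\emph{(a)} Let $0<\delta\le1$, and let $m:I\to(0,1]$ be such that $\log m$ is $1$-Lipschitz. Suppose that, for each $t\in D$ and each continuous $h$ with $|h|\le\delta m$, the solution of \eqref{ode} with data $(f(t),g(t))$ exists on $I$ and satisfies $[w-w^0]\le Km$. Then the Cauchy problem for \eqref{pde} has a solution on $I\times D^{C_KL/\delta}$, and $|w_t|\le\delta m$ there.

\emph{(b)} If $|f-w^0(s_0)|+|g-w^0_x(s_0)|\le\nu\le e^{-C_KL}$ in $D$, there is a solution on $I\times D^{C_KL}$ with $[w-w^0]\le e^{C_KL}\nu$.

Solutions holomorphic in $t$ are unique. They are real for real $t$ if the data are.
\end{lemma}

\begin{proof}
Suppose that $[w-w^0]\le\nu\le K$ at $x=s$, for $t$ in a disc of radius $1$. The function $z=(w-w^0)/\nu$ has to solve
\[
z_{xx}=z_t+(1-2w^0)z-\nu z^2 .
\]
Its data are bounded by $1$, and the coefficients are bounded in terms of $K$. The Cauchy--Kovalevskaya theorem (see \cite{Ni}) gives $d=d(K)\in(0,1)$ and a unique solution for $x\in[s,s+d]\cap I$ and $t$ in the concentric disc of radius $1/2$, with $[z]\le C$. Uniqueness propagates in $t$ by the identity theorem, and then in $x$. It allows us to patch local solutions, and it implies reality. At most $\lceil L/d\rceil$ such steps prove (b).

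For (a), assume that the solution has been constructed on $[s_0,s]\times D^r$ with $|w_t|\le\delta m$. We apply the hypothesis to $h=w_t(\cdot,t)$, continued beyond $s$ as a constant multiple of $m$. (At the start, $s=s_0$, we take $h=0$.) It gives $[w-w^0]\le Km(s)$ at $x=s$. The local step extends the solution to $([s,s+d]\cap I)\times D^{r+1}$, with $[w-w^0]\le C'm$ and $C'=C'(K)$. As $w^0$ does not depend on $t$, Cauchy's inequality gives $|w_t|\le\delta m$ on $D^{r+1+C'/\delta}$. At most $\lceil L/d\rceil$ steps cover $I$.
\end{proof}

Next we introduce coordinates in which the unforced equation \eqref{ode} is linear on each energy level. They come from the classical multiplicative series for the Weierstrass function. Set
\[
\mathcal E(w,p)=\tfrac12w^2-\tfrac13w^3-\tfrac12p^2 .
\]

\begin{lemma}\label{coord}
There are $\kappa_*\in(0,1/8)$ and functions $\omega=1+O(\kappa)$, $\lambda=O(\kappa)$, $\tau=72\kappa+O(\kappa^2)$, holomorphic for $|\kappa|<2\kappa_*$ and real for real $\kappa$, with $\tau'\ne0$, such that the following holds. For $\kappa=ab$ put
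\[
\Phi(a,b)=\lambda(\kappa)+\omega(\kappa)^2\sum_{n\ge0}\big(q(a\kappa^n)+q(b\kappa^n)\big),\qquad\Psi=\omega(\kappa)(a\Phi_a-b\Phi_b),
\]
and $\gamma=\omega/\tau'$. Then, away from the poles:

\emph{(i)} $\mathcal E(\Phi,\Psi)=\tau(\kappa)$;

\emph{(ii)} $\Phi$, $\Psi$ and $\kappa$ are invariant under $(a,b)\mapsto(a^2b,1/a)$;

\emph{(iii)} if $(a,b)$ solves
\begin{equation}\label{ab}
a'=\omega a+\gamma\Phi_b\,h,\qquad b'=-\omega b-\gamma\Phi_a\,h,
\end{equation}
then $w=\Phi(a,b)$ solves \eqref{ode}, $w'=\Psi(a,b)$, and $\tau'(\kappa)\,d\kappa/dx=-w'h$.
\end{lemma}

\begin{proof}
For $0<|\kappa|<1$ let $P(z)=\sum_{n\in\mathbb Z}q(z\kappa^n)$. Then $P(\kappa z)=P(1/z)=P(z)$, and $P(a)$ is the sum in the definition of $\Phi$. Near $z=-1$ the function $r=P-q$ is holomorphic and even in $\log(-z)$, so $q\cdot(r-r(-1))$ has no pole there. Put $c_1=1+2r(-1)$. Since $(z\partial_z)^2q=q-q^2$, the function $(z\partial_z)^2P+P^2-c_1P$ has no poles on the torus $\mathbb C^*/\kappa^{\mathbb Z}$. It is therefore a constant $c_0$. Both $c_0$ and $c_1$ are holomorphic at $\kappa=0$, with values $0$ and $1$. Choose
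\[
\omega=(c_1^2+4c_0)^{-1/4},\qquad\lambda=(1-\omega^2c_1)/2 .
\]
Substitution shows that $\lambda+\omega^2P(ae^{\omega x})$ solves \eqref{ode} with $h=0$, for complex $x$. Its energy thus depends only on $\kappa$. Call it $\tau(\kappa)$; evaluation at $a=1$ shows that it is holomorphic at $0$. For $a=b\to0$ we have $\Psi=0$ and $\Phi=12a+O(a^2)$, whence $\tau(0)=0$ and $\tau'(0)=72$. This proves (i), and (ii) expresses $P(\kappa a)=P(a)$.

Consider the vector fields $\mathcal X=\omega(a\partial_a-b\partial_b)$ and $\mathcal Y=\gamma(\Phi_b\partial_a-\Phi_a\partial_b)$. We have $\mathcal X\Phi=\Psi$, $\mathcal X\Psi=\Phi-\Phi^2$, $\mathcal Y\Phi=0$ and $\mathcal Y(\tau(\kappa))=-\Psi$. Applying $\mathcal Y$ to (i) gives $\mathcal Y\Psi=1$, and (iii) follows.
\end{proof}

Fix $\eta\in(0,1/2)$. For $N\ge1$ let
\[
\mathcal R_N=\{|a|\le2N,\ |b|\le2,\ |a+1|\ge\eta/2,\ |b+1|\ge\eta/2,\ N|ab|\le\kappa_*\}.
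\]
The functions $q(z)$ and $zq'(z)$ are bounded and Lipschitz on $\{|z+1|\ge\eta/2\}$. The series therefore gives, on $\mathcal R_N$,
\begin{equation}\label{Phi}
\begin{gathered}
\Phi=q(a)+q(b)+O(N|\kappa|),\qquad\Psi=aq'(a)-bq'(b)+O(N|\kappa|),\\
|\Phi_a|+|\Phi_b|=O(N^2).
\end{gathered}
\end{equation}
In particular $\Psi$ is bounded, so $|d\kappa/dx|\le C|h|$ along solutions of \eqref{ab} in $\mathcal R_N$.

Fix also $b_0\in[b_*,1/2]$. Since $q'(b_0)\ne0$, there is a function $B$, holomorphic near $0$, with $B(0)=b_0$ and $\Phi(a,B(a))=q(b_0)$. To a prescribed pulse position $\xi(t)$ we associate the Cauchy data
\begin{equation}\label{data}
w(0,t)=q(b_0),\qquad w_x(0,t)=\Psi\big(e^{-\xi(t)},B(e^{-\xi(t)})\big).
\end{equation}
The next result says that these data do produce a pulse at $\xi(t)$, and it identifies the profile that is needed behind the pulse to move it.

\begin{theorem}\label{pulse}
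Let $N=e^{L/100}$ and $X\ge0.49L$. Let $V$ be holomorphic in $|\xi-X|<1$ and real for real $\xi$. Put
\[
Z(\xi)=e^{L-\xi}\big(b_0e^{-\xi}-V(\xi)/60\big),
\]
and assume that $|V|\le e^{-0.39L}$ and $|Z|\le N$ in this disc. Let $\dot\xi=-V(\xi)$ with $\xi(t_0)=X$, $t_0\in\mathbb R$, and set $\zeta(t)=Z(\xi(t))$. Let $x_2\in[0.98L,L]$ satisfy
\[
Z(X)e^{x_2-L}\ge-1+\eta .
\]
Then, for $L\ge L_0(\eta,b_0)$, problem \eqref{pde}, \eqref{data} has a solution for $0\le x\le x_2$ and $|t-t_0|<\frac12e^{L/3}$, with $|w|\le C$. If moreover $X\le0.8L$, then at $t=t_0$
\begin{equation}\label{shape}
\big[w-q(b_0e^{-x})-Q(x-\xi)-q(\zeta e^{x-L})\big]\le Ce^{-L/15}\big(e^{-x}+e^{-|x-X|}+e^{x-L}\big).
\end{equation}
The constant $C$ depends only on $\eta$ and $b_0$.
\end{theorem}

\begin{proof}
The function $\xi$ is holomorphic in $D=\{|t-t_0|<e^{L/3}\}$, and $|\xi-X|\le e^{-L/20}$ there. By Cauchy's inequality $\zeta-Z(X)=o(1)$ in $D$. Put
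\[
\delta=e^{-0.3L},\qquad x_1=\min\{X+0.15L,\ x_2\},\qquad w^0=q(b_0e^{-x}).
\]
Note that $e^{-X}\le\delta$ and $|\dot\xi|\le\delta$. Each of the first three steps below reduces the radius of $D$ by $O(L/\delta)=o(e^{L/3})$.

\emph{Step 1: the interval $[0,x_1]$.} Take $m=e^{-|x-X|}$ and $|h|\le\delta m$. For fixed $t\in D$, solve \eqref{ab} starting from $(e^{-\xi},B(e^{-\xi}))$. As long as $x\le\min\{X,x_1\}$ and $(a,b)\in\mathcal R_1$, we have $\kappa=O(e^{-X}+\delta e^{x-X})$, hence
\[
\int_0^x|\omega-1|=O(xe^{-X}+\delta e^{x-X}).
\]
Variation of constants in \eqref{ab} gives
\[
a=e^{x-\xi}(1+O(L\delta)),\qquad b=b_0e^{-x}+O(e^{-X}+\delta e^{x-X}).
\]
These bounds keep $(a,b)$ in the interior of $\mathcal R_1$, so they hold up to $\min\{X,x_1\}$.

If $X<x_1$, we change coordinates at $x=X$ by Lemma \ref{coord}(ii). The new values are $a=O(\delta)$ and $b=e^{\xi-X}(1+O(L\delta))$. The same argument gives, on $[X,x_1]$,
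\begin{equation}\label{second}
\kappa=O(\delta),\qquad a=O(\delta e^{x-X}),\qquad b=e^{\xi-x}(1+O(L\delta)).
\end{equation}
On this interval $\delta e^{x-X}\le e^{X-x}$. By \eqref{Phi} we obtain $[w-w^0]\le Cm$ on $[0,x_1]$, and
\begin{equation}\label{rem}
r:=w-w^0-Q(x-\xi)\quad\text{satisfies}\quad[r]\le C(e^{-X}+L\delta e^{x-X}).
\end{equation}
Lemma \ref{side}(a) now gives the solution of \eqref{pde}, \eqref{data} on $[0,x_1]$. All the above estimates apply to it, with $h=w_t$. If $x_1=x_2$, then $X>0.8L$ and we are done. From now on $x_1=X+0.15L$, so that $e^{2(X-x_1)}=\delta$.

\emph{Step 2: the change of energy across the pulse.} By \eqref{rem} and Cauchy's inequality on discs of radius $1/\delta$,
\[
w_t=-\dot\xi\,Q'(x-\xi)+r_t,\qquad|r_t|\le C\delta(e^{-X}+L\delta e^{x-X}).
\]
Since $\partial_x\mathcal E(w,w_x)=-w_xw_t$, it follows that
\[
\tau(\kappa(x_1))-\tau(\kappa(0))=\dot\xi\int_0^{x_1}Q'^2+\dot\xi\int_0^{x_1}Q'\,(w^0_x+r_x)-\int_0^{x_1}w_xr_t,
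\]
where $Q'$ is evaluated at $x-\xi$. The first integral is $6/5+O(\delta)$, by a shift of contour. The other two terms are $O(L^2\delta^2)$, because $|Q'|\le Cm$ and $|w_x|\le C(e^{-x}+m)$. We have $\tau=72\kappa+O(\delta^2)$ and $\kappa(0)=b_0e^{-\xi}+O(\delta^2)$. Hence
\[
\kappa(x_1)=b_0e^{-\xi}+\frac{\dot\xi}{60}+O(L^2\delta^2)=\zeta e^{\xi-L}+O(L^2\delta^2).
\]
Divide by $b(x_1)$ and use $\delta^2e^{L-X}\le e^{-0.09L}$ to get
\begin{equation}\label{ax1}
a(x_1)=e^{x_1-L}\big(\zeta+O(e^{-0.08L})\big).
\end{equation}

\emph{Step 3: the interval $[x_1,x_2]$.} We restart from the Cauchy data at $x_1$. This time the reference steady state is $0$, the weight is $m=\min\{1,e^{X-x}+Ne^{x-L}\}$, and $|h|\le\delta m$. As long as $(a,b)\in\mathcal R_N$, we have $\kappa=O(L\delta)$ and $\int_{x_1}^x|\omega-1|=O(L^2\delta)$. The forcing terms in \eqref{ab} are $O(N^2\delta m)$, and
\[
\int_{x_1}^xe^{x-s}m\,ds\le\delta e^{x-X}+LNe^{x-L},\qquad\int_{x_1}^xe^{s-x}m\,ds\le Le^{X-x}+Ne^{x-L}.
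\]
Since $N^2\delta^2e^{L-X}\le e^{-0.07L}$ and $N^3\delta=e^{-0.27L}$, variation of constants yields
\begin{equation}\label{third}
a=e^{x-L}\big(\zeta+O(e^{-L/15})\big),\qquad b=e^{\xi-x}+O(e^{-L/4})\big(e^{X-x}+e^{x-L}\big).
\end{equation}
In particular $\re a\ge-1+\eta-o(1)$, $|a|\le N+1$, $|b|\le Ce^{-0.15L}$ and $N|\kappa|\le Ce^{-0.13L}e^{x-L}$. So $(a,b)$ stays in the interior of $\mathcal R_N$ up to $x_2$, and $[w]\le Cm$ by \eqref{Phi}. Lemma \ref{side}(a) extends the solution to $[x_1,x_2]$, with $|w|\le C$.

\emph{Step 4: proof of \eqref{shape}.} On $[0,X]$ we use \eqref{rem}, together with $e^{-X}\le e^{-X/2}(e^{-x}+e^{x-X})$ and $|\zeta|e^{x-L}\le Ne^{-0.2L}e^{x-X}$. For $x\ge X$ the term $w^0=O(e^{-X}e^{X-x})$ is negligible. On $[x_1,x_2]$ the estimate then follows from \eqref{Phi} and \eqref{third}. On $[X,x_1]$ we integrate the equation for $a$ backwards from \eqref{ax1}, which gives
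\[
a=e^{x-L}\big(\zeta+O(e^{-L/15})\big)+O(\delta e^{X-x}).
\]
We conclude by \eqref{Phi} and \eqref{second}, noting that $\delta\le e^{-0.15L}e^{X-x}$ on this interval.
\end{proof}

\section{The minimal time}

The two main theorems are stated in the original variables. Recall that $T_\alpha$ is given by \eqref{Ta}.

\begin{theorem}\label{upper}
For every $\eps>0$ there is $\alpha_0$ such that, for $\alpha\ge\alpha_0$, $\beta>0$ and every nonnegative $u_0\in L^\infty(0,1)$,
\[
T_{\min}(u_0)\le(1+\eps)T_\alpha .
\]
The control can be chosen independent of $u_0$ outside one time interval of length $1/\alpha$.
\end{theorem}

The converse needs some positivity of the datum, since sufficiently small data are covered by local controllability.

\begin{theorem}\label{lower}
There is an absolute constant $\sigma\in(0,1/2)$ such that for every $\eps\in(0,1)$ there is $\alpha_0$ with the following property. Let $\alpha\ge\alpha_0$, $\beta>0$, and
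\begin{equation}\label{class}
0\le u_0\le\frac\alpha\beta\ \text{ on }(0,1),\qquad u_0\ge\frac\alpha\beta\,e^{-\sigma\sqrt\alpha}\ \text{ on }(\sigma,1-\sigma).
\end{equation}
If $1\le T\le(1-\eps)T_\alpha$, every trajectory on $[0,T]$ issued from $u_0$ satisfies
\begin{equation}\label{large}
\|u(\cdot,T)\|_{L^\infty}\ge\frac{\alpha}{4\beta},\qquad\|u(\cdot,T)\|\ge\frac{\alpha^{3/4}}{4\beta}.
\end{equation}
In particular $T_{\min}(u_0)\ge(1-\eps)T_\alpha$.
\end{theorem}

Each proof needs one more lemma. We return to the variables of Section 2 and use two facts from the Appendix. By Lemma \ref{glue}, an error of size $e^{-CL^2}$ with respect to a trajectory bounded by a constant can be removed exactly in unit time. Lemma \ref{relax} describes the relaxation of solutions $w\le1$ towards $W$.

For $0\le s\le1/\sqrt3$, let $W_s$ be the steady state with $W_s(0)=1$ and $W_s'(0)=s-1/\sqrt3$. Its energy lies in $[0,1/6]$, so it takes values in $[0,3/2]$ and is periodic if $s>0$. We have $W_0=W$ and $W_{1/\sqrt3}\equiv1$. When $b_0=b_*$, Lemma \ref{coord}(i) gives
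\[
\tfrac16-\tfrac12\Psi(a,B(a))^2=\tau(aB(a)),\qquad\Psi(0,b_*)=-1/\sqrt3 .
\]
Therefore
\begin{equation}\label{sa}
a\mapsto s=\Psi(a,B(a))+1/\sqrt3\quad\text{vanishes at $0$, with positive derivative.}
\end{equation}

\begin{lemma}\label{static}
For large $L$ and $e^{-L}\le s\le1/\sqrt3$, the state $W_s$ can be steered to $w\equiv1$ in time $CL^{16}/s$.
\end{lemma}

\begin{proof}
Put $\delta=sL^{-6}$. We claim that every complex solution of \eqref{ode} with $w(0)=1$, $|w'(0)-W_s'(0)|\le\delta$ and $|h|\le\delta$ satisfies $[w]\le C$ on $[0,L]$.

Suppose first that $s\le s_*$, a small absolute constant. Let $\bar\kappa\asymp s$ be the value of $\kappa$ that corresponds to $W_s$ by \eqref{sa}. In the variables $\theta=\log a$ and $\kappa$, system \eqref{ab} reads
\[
\frac{d\theta}{dx}=\omega+\gamma F_\kappa h,\qquad\frac{d\kappa}{dx}=-\gamma F_\theta h,\qquad F(\theta,\kappa)=\lambda+\omega^2\sum_{n\in\mathbb Z}q(e^\theta\kappa^n),
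\]
and $(w,w')=(F,\omega F_\theta)$. By \eqref{sa}, the initial values satisfy
\[
\kappa(0)=\bar\kappa(1+O(L^{-6})),\qquad\im\theta(0)=O(L^{-6}),\qquad-L-C\le\re\theta(0)\le0 .
\]
Consider the set $|\re\theta|\le3L$, $|\im\theta|\le2$, $|\kappa-\bar\kappa|\le2\bar\kappa L^{-2}$. On it, $z=e^\theta\kappa^n$ satisfies $|\arg z|\le5/2$ if $|n|\le4L$, and $|\log|z||\ge L$ otherwise. In both cases $|q(z)|\le C\min\{|z|,|z|^{-1}\}$, so $|F|\le C$. By Cauchy's inequality, $F_\theta=O(1)$ and $F_\kappa=O(L^2/s)$ on the smaller set
\[
|\re\theta|\le2L,\qquad|\im\theta|\le1,\qquad|\kappa-\bar\kappa|\le\bar\kappa L^{-2}.
\]
While the solution is in this set, $\kappa-\bar\kappa=O(sL^{-5})$ and $d\theta/dx=\omega(\bar\kappa)+O(L^{-4})$, with $\omega(\bar\kappa)\in[1/2,3/2]$. Hence it does not leave the set for $x\le L$, and the claim follows.

Now let $s\ge s_*$. The periods of the $W_s$ lie in a compact subset of $(0,\infty)$, if we assign the period $2\pi$ to the constant state. Any monodromy matrix $A$ of $z''=(1-2W_s)z$ has bounded norm and determinant $1$. It has the eigenvalue $1$, because $W_s'$ (or $\sin x$, for the constant state) is a periodic solution. Thus $A^n=I+n(A-I)$, and the propagator is $O(L)$ on $[0,L]$. While $[w-W_s]\le L^{-3}$, Duhamel's formula gives
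\[
[w-W_s]\le CL\big(\delta+L(\delta+L^{-6})\big)\le CL^{-4}.
\]
This proves the claim in the second case.

Given $s'\in[s,s+\delta]$ with $s'\le1/\sqrt3$, prescribe
\[
w(0,t)=1,\qquad w_x(0,t)=W_s'(0)+\frac{s'-s}{1+e^{-t/\rho}},\qquad|\im t|<\rho .
\]
The denominator has modulus at least $1$ in this strip. By the claim and Lemma \ref{side}(a), with $m=1$, $w^0=0$ and $\rho$ a large multiple of $L/\delta$, there is a solution on $[0,L]\times\mathbb R$ bounded by a constant. By Lemma \ref{side}(b), it is within $e^{CL-L^3}$ of $W_s$ at $t=-\rho L^3$, and of $W_{s'}$ at $t=\rho L^3$. Using Lemma \ref{glue} at both ends, we steer $W_s$ to $W_{s'}$ in time $CL^{10}/s$. Each step except the last multiplies $s$ by $1+L^{-6}$. Summing the geometric series proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix a small $\eta>0$, and take $b_0=b_*$, $\xi_1=L/2-\sqrt L$ and
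\[
V(\xi)=(1-\eta)\,(1-e^{\xi_1-\xi})\,\frac{v(\xi)}{1+e^{0.4L}v(\xi)} .
\]
For $\re\xi\ge\xi_1-1$ and $|\im\xi|\le1$ we have $\re v>0$. Hence $|V|\le4\min\{|v|,e^{-0.4L}\}$ and $|Z|\le Ce^{2\sqrt L}$ there. For real $\xi\ge\xi_1$, the inequality $V\le(1-\eta)v$ gives $Z\ge-1+\eta$.

Let $\dot\xi=-V(\xi)$ with $\xi(0)=L^3$. Then $\xi$ decreases to $\xi_1$, and Theorem \ref{pulse} applies at every $t_0\ge0$ with $x_2=L$. By uniqueness, the local solutions form one trajectory $\bar w$, with $|\bar w|\le C$.

The value $\xi_1+e^{-L^3}$ is reached at time
\[
t^*=\frac1{1-\eta}\int_{\xi_1+e^{-L^3}}^{L^3}\Big(\frac1{v(\xi)}+e^{0.4L}\Big)\frac{d\xi}{1-e^{\xi_1-\xi}} .
\]
The factor $(1-e^{\xi_1-\xi})^{-1}$ has integral $O(L^3)$ over this range, and it equals $1+o(1)$ for $\xi\ge(L-\sqrt L)/2$. For smaller $\xi$ we have $1/v\le Ce^{(L-\sqrt L)/2}$. By \eqref{speed},
\[
t^*\le(1+o(1))\,\Theta/(1-\eta).
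\]

On the disc $|t|<e^{L/3}$ we have $|e^{-\xi}|\le2e^{-L^3}$. On the disc $|t-t^*|<e^{L/3}$ we have $|\xi-\xi_1|\le2e^{-L^3}$, because $|V|\le Ce^{-0.4L}|\xi-\xi_1|$ near $\xi_1$. By Lemma \ref{side}(b) and \eqref{sa},
\[
|\bar w(\cdot,0)-W|+|\bar w(\cdot,t^*)-W_{s_1}|\le e^{CL-L^3}\qquad\text{for some }s_1\asymp e^{-\xi_1}.
\]

Now let $w_0\le1$ be bounded. We proceed in four stages.
\begin{enumerate}
\item Apply the constant control $w(L,t)=W(L)$. By comparison the solution is global, bounded and at most $1$. By Lemma \ref{relax}, it is within $e^{-L^3}$ of $W$ after a time $CL^3$ that does not depend on $w_0$.
\item Reach $\bar w(\cdot,1)$ in unit time by Lemma \ref{glue}. Only this stage depends on $w_0$.
\item Follow $\bar w$ until $t^*$, and reach $W_{s_1}$ by Lemma \ref{glue}.
\item Reach $w\equiv1$ by Lemma \ref{static}, in time $CL^{16}e^{L/2-\sqrt L}=o(\Theta)$.
\end{enumerate}
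The total time is at most $(1+o(1))\Theta/(1-\eta)$. Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

For the lower bound we first show that no control can prevent the solution from settling at the carrying capacity in most of the interval. Suppose that $w_0\ge0$. The steady state $q(-e^{x-L})$ is negative and tends to $-\infty$ as $x\uparrow L$. By comparison, every trajectory satisfies the Keller--Osserman type bound
\begin{equation}\label{barrier}
w(x,t)\ge q(-e^{x-L}),\qquad0\le x<L .
\end{equation}
In the opposite direction we use the absence of blow-up, through Kaplan's test function argument \cite{Ka} and a localized form of Levine's energy argument \cite{Le}.

\begin{lemma}\label{layer}
There is an absolute constant $\sigma\in(0,1/2)$ such that the following holds for large $L$. Let $w$ be a trajectory on $[0,L^2]$ with $0\le w_0\le1$, and with $w_0\le1-e^{-\sigma L}$ on $(\sigma L,(1-\sigma)L)$. Put $\ell=0.998L$ and $t_1=L^{5/4}$. Then
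\[
[w(\cdot,t_1)-W]\le Ce^{x-\ell}\qquad\text{on }[0,\ell-1].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a bound independent of the control.} Let $\chi\ge0$ be a translate of a fixed smooth bump, supported in a unit subinterval of $(0,L-1)$. Put $Y(t)=\int w\chi^4dx$. Since $|(\chi^4)''|\le C\chi^2$,
\[
\dot Y\ge\frac12\int w^2\chi^4dx-C\ge cY^2-C .
\]
If $Y(t)$ exceeded a large absolute constant, $Y$ would blow up before $t+1$. So $Y\le C$ for $t\le L^2-1$, while $Y\ge-C$ by \eqref{barrier}. Integrating, we find $\int_t^{t+1}\!\int w^2\chi^4\le C$ for $0\le t\le L^2-2$.

Thus $w$ solves the linear equation $w_t=w_{xx}+(w-1)w$, in which both the solution and the potential are locally bounded in $L^2$. In one space dimension, local $L^2$ bounds imply local $L^\infty$ bounds when the potential is bounded in $L^p_{x,t}$ for some $p>3/2$. This holds up to $t=0$ for bounded initial data \cite[Ch.~III, \S8]{LSU}. Hence there is an absolute constant $K\ge1$ with
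\[
|w|\le K\qquad\text{on }[5,L-5]\times[0,L^2-2].
\]
By interior estimates, $w_x$ and $w_t$ are $O(1)$ on $[6,L-6]\times[1,L^2-2]$.

\emph{Step 2: the initial growth.} Define $\sigma$ by $(2K+7)\sigma=1/2000$, and put $t_0=2\sigma L$. Let $\dot y=y-y^2$ with $y(0)=e^{-\sigma L}$. On $[\sigma L,(1-\sigma)L]$ the function $1-w-y$ solves a linear heat equation with potential $w-y$, bounded by $K+1$. It is nonnegative initially, and at least $-K$ at the endpoints. Therefore
\[
1-w\ge y(t)-Ke^{(K+2)t}\big(e^{\sigma L-x}+e^{x-(1-\sigma)L}\big).
\]
For $t\le t_0$ and $0.996L\le x\le0.9995L$, the subtracted term is at most $2Ke^{-2\sigma L}$. It follows that
\begin{equation}\label{pos}
w(\ell,t)<1\qquad\text{for }0<t\le t_0 .
\end{equation}
Moreover $1-y(t)\le e^{\sigma L-t}$. Together with \eqref{barrier}, this gives $|w|\le Ce^{-\sigma L}$ for the same $x$ and $t_0-1\le t\le t_0$. By interior estimates, $[w(\cdot,t_0)]\le Ce^{-\sigma L}$ on $J=[0.997L,0.999L]$.

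\emph{Step 3: $w(\ell,t)$ stays small.} Let $\psi=e^{-|x-\ell|/\sqrt L}$. At the endpoints of $J$ it equals $\psi_0=e^{-\sqrt L/1000}$. Put
\[
M=\int_J\psi w^2,\qquad G=\int_J\psi(w_x^2+w^2),\qquad E=\frac G2-\frac13\int_J\psi w^3 .
\]
We integrate by parts, using $|\psi'|\le\psi/\sqrt L$ and estimating the boundary terms by Step 1:
\begin{align*}
\dot E&=-\int_J\psi w_t^2-\int_J\psi'w_xw_t+O(\psi_0)\le\frac{G}{4L}+C\psi_0,\\
\dot M&=G-6E-2\int_J\psi'ww_x+O(\psi_0)\ge\frac34G-6E-C\psi_0 .
\end{align*}
Set $H=E-M/L$. Since $M\le G$, these inequalities imply, for large $L$,
\[
\dot H\le\frac6LH+C\psi_0,\qquad\dot M\ge\frac12M-6H-C\psi_0 .
\]
By Step 2, $H(t_0)\le CLe^{-2\sigma L}$. The first inequality then gives
\[
H\le CL^{5/4}e^{12L^{1/4}}\psi_0\le\sqrt{\psi_0}\qquad\text{on }[t_0,2t_1].
\]
We integrate the second backwards from $M(2t_1)\le CL$, and obtain $M\le CLe^{-t_1/2}+C\sqrt{\psi_0}$ on $[t_0,t_1]$. As $w_x$ is bounded, $w(\ell,t)=o(1)$ uniformly on $[t_0,t_1]$.

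\emph{Step 4.} By \eqref{pos}, Step 3 and comparison, $w\le1$ on $[0,\ell]\times[0,t_1]$. Apply Lemma \ref{relax} from time $t_0$, with $\nu=1/2$. It gives $|w-W|\le Ce^{x-\ell}$ for $t_1-1\le t\le t_1$. Local gradient estimates for $w-W$, which vanishes at $x=0$, finish the proof.
\end{proof}

We use Sturm's theorem in the following form \cite{Ma,An}. Let $z$ be a classical solution of $z_t=z_{xx}+k(x,t)z$ in $\{0\le x\le R(t)\}$, with $k$ bounded and $R>0$ smooth. If $z$ does not vanish on the lateral boundaries, the number of sign changes of $z(\cdot,t)$ is nonincreasing.

\begin{proof}[Proof of Theorem \ref{lower}]
In the scaled variables, $w$ is a trajectory on $[0,T']$ with $L^2\le T'\le(1-\eps)\Theta$, and Lemma \ref{layer} applies to it. We compare $w$ with a pulse moving slightly faster than $v$.

Fix $\nu\in(0,1/2)$, and take $\eta=1/3$, $b_0=(1+\nu)b_*$ and
\[
V(\xi)=(1+\nu)v(\xi)+60\nu e^{2\xi-3L/2},\qquad\text{so that}\qquad Z(\xi)=-1-\nu-\nu e^{\xi-L/2}.
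\]
Let $\dot\xi=-V(\xi)$ with $\xi(t_1)=0.505L$, and define $t_2$ by $\xi(t_2)=0.49L$. Then
\[
t_2-t_1=\frac{e^{L/2}}{60}\int_{-0.01L}^{0.005L}\frac{ds}{(1+\nu)(b_*e^{-s}+e^s)+\nu e^{2s}} .
\]
As $L\to\infty$ and then $\nu\to0$, the integral tends to $\pi/(2\sqrt{b_*})$. We choose $\nu=\nu(\eps)$ so that $t_2>(1-\eps)\Theta$ for all large $L$.

Within distance $1$ of $[0.49L,0.505L]$ we have $|V|\le Ce^{-0.49L}$ and $|Z|\le Ce^{0.005L}$. So Theorem \ref{pulse} applies at each $t\in[t_1,t_2]$, with $x_2$ defined by $\zeta(t)e^{x_2-L}=-2/3$. Define $R(t)$ by
\[
\zeta(t)e^{R(t)-L}=-1/2 .
\]
The local solutions form a smooth solution $\bar w$ on $\{0\le x\le R(t),\ t_1\le t\le t_2\}$, which satisfies \eqref{shape} at every time. The difference $z=w-\bar w$ solves a linear heat equation with bounded potential for $t_1\le t\le T'$.

\emph{Lateral signs.} On the left, $z(0,t)=1-q(b_0)<0$. On the right, \eqref{shape} gives $\bar w(R,t)=q(-\frac12)+o(1)$. Since $|\zeta|\ge1+\nu$, \eqref{barrier} gives
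\[
w(R,t)\ge q\Big(-\frac1{2(1+\nu)}\Big)>q\Big(-\frac12\Big).
\]
Hence $z(R(t),t)>0$ for large $L$, whatever the control.

\emph{Initial signs.} At $t=t_1$ we have $|\zeta|\asymp e^{0.005L}$, so $R<\ell-1$. We use \eqref{shape} and Lemma \ref{layer}. On $[0,\xi+1]$,
\[
q(b_0e^{-x})-W\ge ce^{-x},\qquad Q(x-\xi)\ge ce^{x-\xi},
\]
and all other contributions to $z$ are $o(e^{-x}+e^{x-\xi})$. Thus $z<0$ there. On $[\xi+1,R]$,
\[
Q'(x-\xi)\le-ce^{\xi-x},\qquad\partial_x\,q(\zeta e^{x-L})\le-6|\zeta|e^{x-L}\le-ce^{x-0.995L},
\]
and all other contributions to $z_x$ are $O(e^{-L/15}e^{\xi-x}+e^{x-0.998L})$. Thus $z_x>0$ there. So $z(\cdot,t_1)$ changes sign exactly once.

\emph{Conclusion.} By Sturm's theorem there is $x^*$ such that, at time $T'$, we have $w\le\bar w$ on $[0,x^*]$ and $w\ge\bar w$ on $[x^*,R]$. If $x^*\ge L/3$, then $w\le\bar w=o(1)$ on $[L/4,L/4+1]$. Otherwise
\[
w\ge\bar w\ge Q(1/2)-o(1)>5/4\qquad\text{on }[\xi-\tfrac12,\xi+\tfrac12].
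\]
In both cases $|1-w|\ge1/4$ on an interval of length $1$, which gives \eqref{large}. Finally, a trajectory that reached zero before $(1-\eps)T_\alpha$ could be continued by zero, contradicting \eqref{large}.
\end{proof}

\section{Examples and consequences}

Fix $\beta$ and a bounded function $u_0$ that is continuous and positive on $(0,1)$. It satisfies \eqref{class} for all large $\alpha$, because $\alpha e^{-\sigma\sqrt\alpha}\to0$. The constant $\alpha/\beta$ satisfies \eqref{class} too. Theorems \ref{upper} and \ref{lower} therefore give the following.

\begin{corollary}\label{fixed}
For fixed $\beta>0$ and every fixed bounded $u_0$ that is continuous and positive on $(0,1)$,
\[
\lim_{\alpha\to\infty}\alpha\,e^{-\sqrt\alpha/2}\,T_{\min}(u_0)=\frac{\pi\sqrt{2+\sqrt3}}{120}.
\]
The same limit holds for $u_0\equiv\alpha/\beta$, and for the supremum of $T_{\min}$ over all bounded nonnegative data.
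\end{corollary}

Theorem \ref{lower} does not depend on how the control is generated. It covers linear and nonlinear, static and dynamic feedback, with full or partial information. Evaluating \eqref{large} at $(1-\eps)T_\alpha$ and using $\|u_0\|\le\alpha/\beta$, we obtain the following.

\begin{corollary}
Let $\eps$, $\alpha$, $\beta$ and $u_0$ be as in Theorem \ref{lower}. Suppose that a feedback law produces from $u_0$ a solution, bounded on finite time intervals, with $\|u(t)\|\le Me^{-\mu t}\|u_0\|$ for all $t\ge0$. Then
\[
M\ge\tfrac14\,\alpha^{-1/4}\exp\big((1-\eps)\mu T_\alpha\big).
\]
\end{corollary}

For a fixed rate $\mu>0$, an exponential estimate like that of \cite{LHM} can thus extend to such data only with a constant that is doubly exponential in $\sqrt\alpha$.

The simulation in \cite{LHM} uses $u_0=5xe^x$, $\beta=0.3$ and $\alpha=30$, and Corollary \ref{fixed} applies to this profile. Formula \eqref{Ta} takes the following values:
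\[
\begin{array}{c|cccc}
\alpha&30&400&900&2500\\\hline
T_\alpha&0.026&2.8&184&1.5\times10^6
\end{array}
\]
These are values of the leading term, not computed minimal times, and we have not estimated $\alpha_0$. They suggest why the obstruction is not seen at the level of instability used in \cite{LHM}.

\section{Appendix}

The first lemma is the usual local controllability to trajectories, with the dependence on $L$ made explicit.

\begin{lemma}\label{glue}
Let $\bar w$ be a trajectory of \eqref{pde} on the time interval $[0,1]$, with $|\bar w|\le K$. There is $C_K$, depending only on $K$, such that every $w_0$ with $\|w_0-\bar w(\cdot,0)\|_{L^\infty}\le e^{-C_KL^2}$ can be steered to $\bar w(\cdot,1)$ in unit time.
\end{lemma}

\begin{proof}
By \cite{FZ}, the Dirichlet heat equation on $(0,2)$ with a bounded potential $k(x,t)$ is null controllable from $(5/4,7/4)$ in any time $T$, with $L^2$ cost at most
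\[
\exp C\big(1+T^{-1}+T\|k\|_\infty+\|k\|_\infty^{2/3}\big).
\]
We take $T=L^{-2}$ and $\|k\|_\infty\le(2K+2)L^2$, and rescale. Thus, for $|k|\le2K+2$ on $(0,2L)\times(0,1)$ and bounded $z_0$, there is $f$ supported in $\{x>L\}$, with $\|f\|_{L^2}\le e^{CL^2}\|z_0\|_{L^\infty}$, such that the solution of
\[
z_t=z_{xx}+kz+f,\qquad z(0,t)=z(2L,t)=0,\qquad z(\cdot,0)=z_0
\]
vanishes at $t=1$. In one dimension, Duhamel's formula gives $\|z\|_{L^\infty}\le C(\|z_0\|_{L^\infty}+\|f\|_{L^2})$.

Extend $\bar w$ and $z_0=w_0-\bar w(\cdot,0)$ by zero. To each $\tilde z$ with $|\tilde z|\le1$, associate the set of all such $z$ for $k=2\bar w-1+\tilde z$. If $C_K$ is large, these satisfy $|z|\le1$. In the $L^2$ topology this set-valued map has nonempty convex values, closed graph and relatively compact range. Kakutani's theorem gives a fixed point $z$. The restriction of $\bar w+z$ to $[0,L]$ is the required trajectory.
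\end{proof}

\begin{lemma}\label{relax}
Let $L$ be large and $L/2\le\ell\le L$. Let $w\le1$ be a bounded solution of \eqref{pde} on $[0,\ell]\times[0,T]$, with $w(0,t)=1$ and $|w(\ell,t)-W(\ell)|\le\nu$, where $0\le\nu\le1/2$. Then, with absolute constants,
\[
|w(x,t)-W(x)|\le e^{CL-ct}+C\nu e^{x-\ell}\qquad\text{for }L\le t\le T .
\]
\end{lemma}

\begin{proof}
The functions $p=1-w\ge0$ and $p_0=1-W$ solve $p_t=p_{xx}+p-p^2$. We have $p_0\asymp\min\{x,1\}$, $p_0\le x$, $p_0'\asymp e^{-x}$ and $1/3\le p(\ell,t)\le3/2$.

Comparison with $2+1/t$ gives $p\le3$ for $t\ge1$. The gradient estimate at $x=0$ then gives $p\le Cp_0$ for $t\ge2$. For $t\ge1$ we also have $p_t\ge p_{xx}-4p$, so
\[
p\ge\frac13\Big(\frac{\sinh2x}{\sinh2\ell}-e^{-4(t-1)}\frac x\ell\Big).
\]
Hence the ratio $\varrho=p/p_0$ satisfies $e^{-2L}\le\varrho\le C$ for $t\ge L$.

Let $\mathcal L=\partial_t-\partial_x^2-2(p_0'/p_0)\partial_x+p_0$. A direct computation gives
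\[
\mathcal L(\varrho-1)=-p_0(\varrho-1)^2\le0,\qquad\mathcal L(\varrho^{-1}-1)=-2\varrho_x^2/\varrho^3\le0 .
\]
The comparison principle holds for $\mathcal L$ among bounded functions, with no condition at $x=0$. Indeed $p_0\mathcal Lf=(\partial_t-\partial_x^2-1+2p_0)(p_0f)$, and $p_0f$ vanishes at $0$.

We use two supersolutions. Let $g=e^{-x^2}$. Since $g'\le0$, we have $\mathcal L(1+dg)\ge p_0-dg''$ for $d>0$. For a small fixed $d\le1$ the right-hand side is bounded below by some $2c>0$. So $e^{-ct}(1+dg)$ is a supersolution. Next,
\[
S=\frac{p_0'}{p_0}\int_0^x\frac{ds}{p_0'(s)^2}
\]
satisfies $\mathcal LS=0$ and $S\asymp e^x$. Both $\varrho-1$ and $\varrho^{-1}-1$ are at most $e^{2L}$ at $t=L$, and at most $3\nu$ at $x=\ell$. Comparison gives
\[
|\varrho-1|\le\max\{\varrho,\varrho^{-1}\}-1\le2e^{2L-c(t-L)}+C\nu e^{x-\ell}.
\]
The lemma follows, since $|w-W|=p_0|\varrho-1|$ and $p_0\le1$.
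\end{proof}

\begin{thebibliography}{99}

\bibitem{An} S.~Angenent, The zero set of a solution of a parabolic equation, \emph{J. Reine Angew. Math.} 390 (1988), 79--96.

\bibitem{Ba} V.~Barbu, Boundary stabilization of equilibrium solutions to parabolic equations, \emph{IEEE Trans. Automat. Control} 58 (2013), 2416--2420.

\bibitem{CP} J.~Carr, R.~L.~Pego, Metastable patterns in solutions of $u_t=\epsilon^2u_{xx}-f(u)$, \emph{Comm. Pure Appl. Math.} 42 (1989), 523--576.

\bibitem{CT} J.-M.~Coron, E.~Tr\'elat, Global steady-state controllability of one-dimensional semilinear heat equations, \emph{SIAM J. Control Optim.} 43 (2004), 549--569.

\bibitem{Ei} S.-I.~Ei, The motion of weakly interacting pulses in reaction-diffusion systems, \emph{J. Dynam. Differential Equations} 14 (2002), 85--137.

\bibitem{FZ} E.~Fern\'andez-Cara, E.~Zuazua, The cost of approximate controllability for heat equations: the linear case, \emph{Adv. Differential Equations} 5 (2000), 465--514.

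\bibitem{FH} G.~Fusco, J.~K.~Hale, Slow-motion manifolds, dormant instability, and singular perturbations, \emph{J. Dynam. Differential Equations} 1 (1989), 75--94.

\bibitem{GL} Y.-J.~L.~Guo, W.~Littman, Null boundary controllability for semilinear heat equations, \emph{Appl. Math. Optim.} 32 (1995), 281--316.

\bibitem{Ka} S.~Kaplan, On the growth of solutions of quasi-linear parabolic equations, \emph{Comm. Pure Appl. Math.} 16 (1963), 305--330.

\bibitem{LSU} O.~A.~Ladyzhenskaya, V.~A.~Solonnikov, N.~N.~Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., Providence, 1968.

\bibitem{LR} C.~Laurent, L.~Rosier, Exact controllability of nonlinear heat equations in spaces of analytic functions, arXiv:1812.06637.

\bibitem{Le} H.~A.~Levine, Some nonexistence and instability theorems for solutions of formally parabolic equations of the form $Pu_t=-Au+\mathcal F(u)$, \emph{Arch. Rational Mech. Anal.} 51 (1973), 371--386.

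\bibitem{LHM} H.~Liu, P.~Hu, I.~Munteanu, Boundary feedback stabilization of Fisher's equation, arXiv:1604.07916.

\bibitem{LW} L\"u and Wang, Small-time global exact controllability to trajectories for the one-dimensional cubic heat equation, arXiv:2612.36364.

\bibitem{Ma} H.~Matano, Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation, \emph{J. Fac. Sci. Univ. Tokyo Sect. IA Math.} 29 (1982), 401--441.

\bibitem{Ni} T.~Nishida, A note on a theorem of Nirenberg, \emph{J. Differential Geom.} 12 (1977), 629--633.

\bibitem{PZ} D.~Pighin, E.~Zuazua, Controllability under positivity constraints of semilinear heat equations, arXiv:1711.07678.

\bibitem{PTZ} C.~Pouchol, E.~Tr\'elat, E.~Zuazua, Phase portrait control for 1D monostable and bistable reaction-diffusion equations, arXiv:1805.10786.

\bibitem{Tr} R.~Triggiani, Boundary feedback stabilizability of parabolic equations, \emph{Appl. Math. Optim.} 6 (1980), 201--220.

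\bibitem{XXZ} S.~Xiang, Y.~Xiao, C.~Zhang, Quantitative rapid boundary stabilization via modal decomposition and its application to the Allen--Cahn equation, arXiv:2607.03031.

\end{thebibliography}

\end{document}
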